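# Network Utility Maximization in Dominant Strategies: Private Polling versus Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Groves payments, a distributed algorithm for network utility maximization (NUM) makes truthful reporting a best response when every other user answers according to a fixed valuation. This paper asks whether truthful reporting can be made dominant against all history-dependent strategies without collecting the valuations in full. Each of $N$ users receives one rate and has a private concave valuation of resolution $1/M$, which takes $\Theta(M)$ bits to describe. The answer depends on what the users observe. If the center's messages are broadcast, every optimal dominant-strategy protocol needs $\Omega(M^{1/8})$ bits on a network with two links and five users. This holds for randomized protocols with arbitrary payments, and it survives errors of order $1/M$. If each user sees only its own messages, and not their timing, then $O(\sqrt N\log^3M)$ expected bits per user suffice for every compact convex feasible set and every public continuous concave objective of the center. The proposed mechanism is exactly optimal, makes truthful reporting exactly dominant, and charges the Vickrey–Clarke–Groves payments in expectation. For arbitrary nondecreasing 1-Lipschitz concave valuations, it is optimal and dominant up to $\varepsilon$ with $O(\sqrt N\log^3(N/\varepsilon))$ expected bits per user.

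## I. Introduction

### A. Motivation

Distributed NUM algorithms find an optimal allocation by exchanging prices and demands, so no user has to send its whole valuation function [2], [3]. Gao, Zhao, and Shen [1] asked whether selfish users will answer truthfully, both when the center maximizes the users' welfare and when it has an objective of its own. They showed that charging the dual price fails. They also noted that a user's answers may depend on the entire history of prices, and they restricted their study of dual pricing to users who imitate one fixed valuation.

This restriction matters even under Groves payments. The report of one user moves the next price, and a second user may react to that price in a way that no valuation explains. The first user can then profit from steering the price. Collecting all valuations in one round removes the problem, but it also gives up the saving in communication. We ask whether the saving can be kept when truthful reporting must be optimal against every behavior of the other users.

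### B. Related Works

Parkes and Shneidman [4] studied distributed implementations of Vickrey–Clarke–Groves (VCG) mechanisms in ex post equilibrium. Tanaka *et al.* [5] proved an asymptotic ex post guarantee for dual decomposition, and gave an example in [6] where following the algorithm is not dominant. Iterative auctions with dominant strategies are known for special allocation problems. Examples are Ausubel's ascending auction for identical units with bid information withheld [7], and the single-item bisection auction of Grigorieva *et al.* [8].

Rubinstein *et al.* [9] separated ex post from dominant-strategy communication exponentially, for a specially constructed social choice function. The closest work is by Dobzinski, Ron, and Vondrák [10]. For $m$ identical units and decreasing marginal values, they proved that a deterministic, normalized, welfare-maximizing dominant-strategy mechanism needs $\Omega(m\log m)$ bits when all messages are public. They gave an approximation scheme whose cost is polynomial in $1/\varepsilon$. They also proposed private channels, and dominance in expectation, as subjects for further study. Qiu [11] has since revisited the hardness of dominant-strategy design.

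Several of our tools are borrowed. Opponents who switch valuations in mid-protocol appear in [9], [10], and summing incentive constraints around a cycle is due to Rochet [13]. The mechanism uses Groves transfers [12], the monotonicity inequality of Minty's network theory [14], and the debiasing method of Rhee and Glynn [16]. Its rule for choosing the next user resembles variable fixing in Tardos's algorithm [15].

### C. Our Contributions

First, we show that no payment rule makes a fast broadcast algorithm dominant on general networks. With two links and five users, a randomized broadcast protocol that is optimal and dominant up to $\varepsilon$ needs $\Omega(\varepsilon^{-1/8})$ bits, even though the users' replies stay secret (Theorem 1). With one link there is no such obstacle.

Second, and this is the main result, we remove the obstacle by polling users privately (Theorem 2). Suppose that each user has one rate and observes neither the messages to others nor the timing of its own. Then every concave NUM problem, with or without a concave objective of the center, can be solved in dominant strategies with communication polylogarithmic in the resolution. Each user runs a single binary search along its own demand curve. The key fact is that, however the users are coupled, the center can always either stop or certify the next step of some user's search. To our knowledge, no dominant-strategy mechanism with this cost was known for multi-link networks.

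Third, the same mechanism charges the VCG payments in expectation, without solving a further interactive problem for each absent user. It is therefore individually rational and runs no deficit, both in expectation.

## II. System Model

### A. Valuations and Local Information

There are $N\ge2$ users. User $i$ receives a rate $x_i\in[0,1]$ and a transfer $t_i$, and its utility is $v_i(x_i)+t_i$. The valuation $v_i$ is local information. It belongs to the class $\mathcal V$ of concave, nondecreasing, 1-Lipschitz functions on $[0,1]$ that vanish at $0$.

For $M=2^{n-1}\ge2$, let $\mathcal V_M\subset\mathcal V$ consist of the functions that are linear on each interval $[k/M,(k+1)/M]$, with slopes that are multiples of $1/M$. There are $\binom{2M}{M}$ such functions. Rounding down the average slope of $v\in\mathcal V$ on each interval gives $\bar v\in\mathcal V_M$ with

$$\bar v\le v\le \bar v+2/M. \tag{1}$$

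### B. The Allocation Problem

The feasible set $\mathcal X\subseteq[0,1]^N$ is nonempty, compact, and convex. The center has a continuous concave objective $\nu$ on $\mathcal X$. Both are public. The problem is

$$\max_{x\in\mathcal X}\ \ \nu(x)+\sum_i v_i(x_i). \tag{2}$$

We call this objective the welfare. With $\nu=0$ and link capacity constraints, (2) is classical NUM, and one link gives the user-centric problem of [1]. A nonzero $\nu$ expresses a preference of the center, as in the network-centric problem of [1].

## III. Protocols and Incentive Compatibility

A protocol runs for a bounded number of steps. In each step the center addresses one user with a message from a finite set, and that user returns one bit to the center alone. The center may use private coins. Finally it announces that it stops, and chooses $x\in\mathcal X$ and the transfers. We compare two kinds of protocol.

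- In a **broadcast** protocol, every user observes every message of the center and its addressee.
- In a **private** protocol, a user observes only the sequence of messages addressed to it. It does not learn how many steps passed between them.

A strategy is any rule, possibly randomized, that chooses a user's replies from its past observations and replies. The protocol prescribes a truthful strategy for each valuation. Its *cost* is the expected number of reply bits under truthful play, maximized over valuation profiles.

A protocol is *$\varepsilon$-optimal* if, for every profile, truthful play gives expected welfare within $\varepsilon$ of (2). It is *$\varepsilon$-DSIC* (dominant-strategy incentive compatible) if no user can gain more than $\varepsilon$ in expected utility by deviating, whatever strategies the others use. It is *EPIC* (ex post incentive compatible) if no user can gain when the others play truthfully. We omit $\varepsilon$ when it is zero.

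At an optimum $x$, the VCG transfer is

$$t_i^{\rm VCG}=\nu(x)+\sum_{j\ne i}v_j(x_j)-H_i,\qquad H_i=\max_{y\in\mathcal X}\Big[\nu(y)+\sum_{j\ne i}v_j(y_j)\Big]. \tag{3}$$

It is nonpositive, and it leaves user $i$ a nonnegative utility because $v_i\ge0$.

## IV. Truthful Reporting under Broadcast: A Lower Bound

Let $\nu=0$, and consider the two-link network

$$x_1+x_3+x_5\le1,\qquad x_2+x_4+x_5\le1. \tag{4}$$

Fix an $\varepsilon$-optimal, $\varepsilon$-DSIC broadcast protocol for $\mathcal V$ with cost $T$. Let $\sqrt\varepsilon\le h\le1/32$, and put

$$\sigma=h/16,\qquad \Delta=\sigma/16,\qquad \eta=\sqrt\varepsilon/h,\qquad R=\lceil1/\eta\rceil.$$

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Hidden users.** Users 3, 4, and 5 hold independent uniform symbols $s_{j,z}\in\{-1,0,1\}$, indexed by the integers $z$ with $zh\in[1/8,7/8]$. Let $\chi$ equal $1$ on $[-1,1]$, vanish outside $(-2,2)$, and be linear in between. Define

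$$D_j(q)=\frac{1-q}{4}-\sigma\sum_z s_{j,z}\,\chi(q/h-z).$$

The slope of $D_j$ lies in $[-3/8,-1/8]$, with $D_j(0)=1/4$ and $D_j(1)=0$. User $j$ has marginal value $D_j^{-1}$ on $[0,1/4]$ and zero beyond, so its valuation is in $\mathcal V$.

For $p\in[1/4,3/4]$, the *block* $(j,p)$ consists of the five symbols of user $j$ centered at the integer nearest to $p/h$. For $|q-p|\le h/2$, the demand $D_j(q)$ depends only on this block, and the central symbol has coefficient $-\sigma$.

**Stations.** A *station* is a pair $e=(a,b)$ of points of $(1/4+\Delta\mathbb Z)\cap[1/4,3/8]$. At this station, users 1 and 2 have linear valuations with slopes $a+r\sigma/R$ and $b+r'\sigma/R$. Here $r$ and $r'$ are uniform on $\{0,\dots,R-1\}$, independent of each other and of $s$. Write $\Pr_e$ for the law of truthful play.

**Views.** A *view* $\omega$ lists the center's messages and the hidden users' replies up to some moment. For fixed valuations of users 1 and 2, the probability of $(s,\omega)$ has the form

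$$p(\omega)\prod_{j=3}^5 r_j(s_j,\omega), \tag{5}$$

where only $p$ depends on users 1 and 2. The posterior of $s$ given $\omega$ is therefore a product over the hidden users. It does not depend on users 1 and 2, and it changes only when a hidden user replies. Given $\omega$, the symbols are also independent of the center's coins and of the replies of users 1 and 2.

A block is *open* at $\omega$ if each of its $3^5$ patterns has posterior probability at least $3^{-5}/2$. Otherwise it is *closed*. A station $(a,b)$ is *blocked* if $(5,a+b)$ is closed and at least one of $(3,a)$ and $(4,b)$ is closed. Initially no station is blocked.

**Lemma 1:** Under $\Pr_e$, the station $e$ is blocked at the end with probability at least $1-C\eta^2$.

*Proof:* See Appendix A.

Thus an accurate protocol must learn about the demands at the equilibrium prices. The next lemma shows that, until it has done so, dominance prevents its broadcasts from depending on those prices.

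**Lemma 2:** Let $\Omega$ be a set of views, none a prefix of another, at which $(a,b)$ is not blocked. If $e'$ is the station $(a+\Delta,b)$ or $(a,b+\Delta)$, then

$$\big|\Pr\nolimits_{(a,b)}(\text{reach }\Omega)-\Pr\nolimits_{e'}(\text{reach }\Omega)\big|\le C\eta.$$

*Proof:* See Appendix B.

The *path* from one station to another moves in steps of $\Delta$, first in the coordinate $a$ and then in $b$.

**Lemma 3:** Draw the path between two independent uniform stations, independently of a run with law $\Pr_e$. The probability that some station on it is ever blocked is at most $CT\sqrt h$.

*Proof:* See Appendix C.

**Theorem 1:** On the network (4), for all sufficiently small $\varepsilon$, every $\varepsilon$-optimal and $\varepsilon$-DSIC broadcast protocol for $\mathcal V$ has cost at least $c\,\varepsilon^{-1/8}$. The protocol may be randomized, and its transfers are unrestricted. Consequently, a broadcast protocol for $\mathcal V_M$ that is optimal and DSIC, exactly or up to $O(1/M)$, has cost $\Omega(M^{1/8})$.

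*Proof:* See Appendix D.

*Remark 1:* Smooth strictly concave valuations, as used in [1], are uniformly dense in $\mathcal V$, so the bound holds for that class too.

*Remark 2:* The proof uses broadcast only to let users 3, 4, and 5 act on a common view. The bound therefore also holds for private protocols if one user owns these three flows. The assumption of one rate per user in the next section cannot simply be dropped.

## V. Truthful Reporting under Private Polling: A Mechanism for Every Network

We return to the general problem (2), with valuations in $\mathcal V_M$. The *demand curve* of $v$ is

$$\Gamma(v)=\{(x,q)\in[0,1]^2:\ x\text{ maximizes }v(y)-qy\text{ over }y\in[0,1]\}.$$

It is a staircase from $(0,1)$ to $(1,0)$ made of $2^n$ rightward or downward steps of length $1/M$. Each such staircase comes from exactly one member of $\mathcal V_M$. The *position* of a point is $(x+1-q)/2$. It increases from $0$ to $1$ along the curve, and the lattice points of the curve lie at the multiples of $2^{-n}$.

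A *record* of $v$ is a triple $(x,q,v(x))$ where $(x,q)$ is a lattice point of $\Gamma(v)$. It takes $O(n)$ bits. A valuation is *consistent* with a set of triples if all of them are its records.

Put $\gamma=1/\sqrt N$. Let $I\subseteq[0,1]$ be a closed dyadic interval longer than $2^{-n}$. A *sketch* of $v$ on $I$ is a list of records at increasing positions in $I$, including both endpoints and the midpoint, with the following property. Let $(m,p)$ be the point at the midpoint. Take consecutive entries at $(x,q)$ and $(x',q')$, with the former nearer to the midpoint. Then they are either one step apart, or

$$|x'-x|\le\gamma|x-m|\quad\text{and}\quad|q'-q|\le\gamma|q-p|. \tag{6}$$

**Lemma 4:** Every $v\in\mathcal V_M$ has a sketch on $I$ with $O(\sqrt N\,n)$ entries. Moreover, let $v$ and $\hat v$ share a sketch on $I$. Let $(x,q)\in\Gamma(v)$ and $(\hat x,\hat q)\in\Gamma(\hat v)$ have positions in $I$, and put $A=|\hat x-m|\,|\hat q-p|$. Then:

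1. $(x-\hat x)(q-\hat q)\le\gamma^2A$.
2. If the two positions lie in opposite closed halves of $I$, then $(x-\hat x)(q-\hat q)\le-A$.
3. If $A=0$, then $(\hat x,\hat q)\in\Gamma(v)$ and $v(\hat x)=\hat v(\hat x)$.

*Proof:* See Appendix E.

An *equilibrium* of a profile $v$ is a pair $(x,q)$ such that $(x_i,q_i)\in\Gamma(v_i)$ for all $i$, and $x$ maximizes $\nu(y)+q\cdot y$ over $\mathcal X$. Adding these optimality conditions shows that $x$ solves (2).

Conversely, every solution of (2) is part of an equilibrium. To see this, extend each $v_i$ to $\mathbb R$ with slope $1$ on the left and slope $0$ on the right. Then apply the sum rule for superdifferentials, which holds when one of two proper concave summands is finite everywhere [18, Theorem 23.8].

The transfers use a preliminary report that does not depend on the other users. Fix a tolerance $\beta\in(0,1]$ and let $\ell_0=\min\{n,\lceil\log_4(4N/\beta)\rceil\}$. The center draws $L\in\{\ell_0,\dots,n\}$ with $\Pr(L\ge\ell)=2^{\ell_0-\ell}$. Each user reports its records at all multiples of $2^{-L}$.

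For $\ell\le L$, let $H_i^\ell$ be the maximum in (3) when each $v_j$ is replaced by the linear interpolation of the values reported at positions that are multiples of $2^{-\ell}$. Set

$$\hat H_i=H_i^{\ell_0}+\sum_{\ell_0<\ell\le L}2^{\ell-\ell_0}\big(H_i^\ell-H_i^{\ell-1}\big). \tag{7}$$

---

**Algorithm 1: Private Bisection Mechanism (PBM)**

1. Draw $L$, tell it to each user, and collect the preliminary reports.
2. For each $i$, set $I_i=[0,1]$ and collect a sketch on $I_i$.
3. Choose any profile $\hat v\in\mathcal V_M^N$ consistent with all records so far, and an equilibrium $(\hat x,\hat q)$ of it.
4. For each $i$, let $A_i=|\hat x_i-m_i|\,|\hat q_i-p_i|$, where $(m_i,p_i)$ is the point reported at the midpoint of $I_i$. If $I_i$ has length $2^{-n}$, let $A_i=0$ instead.
5. If all $A_i$ are zero, stop. Allocate $\hat x$ and set $t_i=\nu(\hat x)+\sum_{j\ne i}\hat v_j(\hat x_j)-\hat H_i$.
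6. Otherwise choose $k$ with the largest $A_k$. Replace $I_k$ by the half that contains the position of $(\hat x_k,\hat q_k)$. If this half is longer than $2^{-n}$, tell user $k$ alone which half it is, and collect a sketch on it. Return to step 3.

*Acceptance rule.* Replies are padded to a fixed length. A reply is accepted if it has the required form and some valuation in $\mathcal V_M$ is consistent with both it and that user's earlier records. Otherwise the center substitutes the truthful reply of the first valuation, in a fixed order, that is consistent with those earlier records.

---

The profile $\hat v$ is only a guess. The next lemma shows that the step taken for the user with the largest $A_k$ is nevertheless correct for every profile that remains possible.

**Lemma 5:** Whatever the users send, PBM executes step 6 at most $Nn$ times. For every profile $v\in\mathcal V_M^N$ consistent with the final records, the output $\hat x$ solves (2), and $\hat v_j(\hat x_j)=v_j(\hat x_j)$ for all $j$.

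*Proof:* See Appendix F.

Since no search ever backtracks, history-dependent behavior gives a user no additional power.

**Lemma 6:** Fix $L$ and any deterministic strategy of user $j$ in the private protocol PBM. There is one valuation $\tilde v_j\in\mathcal V_M$ consistent with the records of user $j$ in every run, whatever the other users do.

*Proof:* See Appendix G.

**Theorem 2:** Let $\mathcal X$ and $\nu$ be as in Section II, let the valuations lie in $\mathcal V_M$, and run PBM as a private protocol.

1. PBM is DSIC for every realization of $L$.
2. Under truthful play, its allocation always solves (2) exactly.
3. Under truthful play, $\mathbb E[t_i-t_i^{\rm VCG}]=0$, and $|t_i-t_i^{\rm VCG}|\le\beta$ in every run. In particular, each user's expected utility and the center's expected revenue are nonnegative.
4. Each user sends $O\big(\sqrt N\log^3M+\sqrt{N/\beta}\,\log^2M\big)$ bits in expectation. It receives $L$ and at most $n$ direction bits.

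Fixing $L=\ell_0$ gives a deterministic protocol that satisfies parts 1, 2, and 4, and the bound $|t_i-t_i^{\rm VCG}|\le\beta$.

*Proof:* See Appendix H.

By (1), a user with $v_i\in\mathcal V$ who plays as $\bar v_i$ loses at most $2/M$ relative to any deviation. The total welfare loss is at most $2N/M$. This gives the following.

**Corollary 1:** For valuations in $\mathcal V$ and $0<\varepsilon<1$, problem (2) has an $\varepsilon$-optimal, $\varepsilon$-DSIC private protocol in which each user sends $O(\sqrt N\log^3(N/\varepsilon))$ expected bits.

*Remark 3:* If the messages of PBM are broadcast, it remains EPIC: the proof of Theorem 2 applies with $\tilde v_j=v_j$. The cost in Theorem 1 therefore comes from dominance alone.

*Remark 4:* On a single link with $\nu=0$, broadcast is enough. The center bisects over the prices $(k+\frac12)/M$, collects each user's demand and its value under the acceptance rule, and announces only whether total demand exceeds capacity. Between the last two prices all users have the same known marginal value, which determines an optimum and its values. The proof of Lemma 6 applies with the curves joined at the queried price, so the same transfers make the protocol DSIC. Hence two links is the smallest number for which Theorem 1 can hold.

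## VI. Application to Underlay D2D Communications

In the device-to-device (D2D) model of [1], each link chooses a transmit power and treats interference as fixed noise. Its valuation is a concave function of its rate or energy efficiency. In the latter case the valuation can be held constant beyond its peak, since a link may leave power unused. After normalization, such valuations lie in $\mathcal V$ whenever their slopes have a known bound.

Corollary 1 then applies with any number of total-power and linear interference constraints. It also permits a concave preference of the base station, such as $\nu(x)=-\|x-x^\dagger\|^2$ for a preferred power vector $x^\dagger$. It does not cover the nonconcave preferences that [1] also allows.

If the links are entitled to a public allocation $x^\circ\in\mathcal X$, restrict the maxima defining $H_i$ and $H_i^\ell$ to $y_i=x_i^\circ$. Dominance, optimality, and the bounds on $\hat H_i-H_i$ are unchanged. Each link with a valuation in $\mathcal V_M$ then has expected utility at least $v_i(x_i^\circ)$, although the base station may have to pay a subsidy.

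## VII. Conclusion

For users with one rate each, dominant strategies and polylogarithmic communication are compatible on every convex network, provided each user observes only its own binary search. Under broadcast they are incompatible already on two links.

The private model hides timing as well as content. Random delays can mask timing approximately, but general constructions need very long delays [17]. Whether a polylogarithmic dominant-strategy protocol exists with few synchronous rounds remains open. We also do not know whether the factor $\sqrt N$ is necessary, or whether the exponent $1/8$ is sharp.

## Appendix

### A. Proof of Lemma 1

We first bound the error in $x_1$ by the welfare loss. Let user 2 have slope $b'\in[1/4,2/5]$, and define the supply left to user 1 by

$$Y_s(q)=1-D_3(q)-D_5(q+b').$$

Its slope lies in $[1/4,3/4]$. Suppose user 1 has marginal value $q\in[1/5,1/2]$ at $x_1^*=Y_s(q)$. Then the link prices $(q,b')$ support an optimum that fills both links.

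The welfare loss $\xi\ge0$ of any feasible $x$ equals the sum of the users' losses of surplus at these prices, plus the value of unused capacity. For $y\in[0,1]$ we have $|v_3'(y)-q|\ge|y-D_3(q)|/5$. Hence user 3 loses at least $(x_3-D_3(q))^2/10$, and the same argument applies to user 5. Unused capacity $u$ on the first link costs $qu\ge u^2/10$. Since $x_1^*-x_1$ is the sum of these three deviations,

$$(x_1-x_1^*)^2\le30\,\xi. \tag{8}$$

Now suppose that $(3,a)$ or $(5,a+b)$ is open at a view $\omega$. Select an open one, and a most likely pattern of the other. Let $s^\circ$ have that pattern on the other block and be zero elsewhere.

For $\alpha\in\{-1,0,1\}$, let $G_\alpha$ be the event that $s$ agrees with $s^\circ$ on both blocks, except that the central symbol of the selected block equals $\alpha$. By (5),

$$\Pr(G_\alpha\mid\omega)\ge3^{-10}/2. \tag{9}$$

For $s\in G_\alpha$, $b'\in[b,b+\sigma]$, and $|q-a|\le h/4$, we have

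$$Y_s(q)=Y_{s^\circ}(q)+\alpha\sigma. \tag{10}$$

Apply this to a final view, with the slopes of users 1 and 2 fixed. The optimal values of $x_1$ on $G_0$ and $G_1$ differ by $\sigma$, while the output is conditionally independent of $s$. By (8) and (9), the conditional expected loss is at least $c\sigma^2$. The unconditional expected loss is at most $\varepsilon$, so such final views have probability at most $C\varepsilon/\sigma^2\le C\eta^2$. At every other final view, $(a,b)$ is blocked. ∎

### B. Proof of Lemma 2

By symmetry, take $e'=(a+\Delta,b)$. At each view of $\Omega$, one of $(3,a)$ and $(5,a+b)$ is open. Partition $\Omega$ into at most $2\cdot3^5$ classes according to the block and pattern selected in Appendix A. It suffices to treat one class, so that $s^\circ$ and the events $G_\alpha$ are fixed. Fix also the slope $b'$ of user 2, over which we average at the end. Write $Y=Y_{s^\circ}$, and let $\Phi$ be an antiderivative of $Y$.

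*Step 1: test valuations.* Let $\theta=(\lambda,\mu)\in[a,a+2\sigma]\times[0,1/16]$ and $x\in[0,1]$. By contraction, there is a unique $g=g(\theta,x)$ with

$$g=x-Y(q),\qquad q=\lambda-\mu g.$$

It is increasing in $x$, and it satisfies $|g|\le2|x-Y(\lambda)|\le2$ and

$$|g(\theta',x')-g(\theta,x)|\le2\big(|x'-x|+|\lambda'-\lambda|+|g(\theta,x)|\,|\mu'-\mu|\big). \tag{11}$$

Define $w_\theta(x)=qx-\Phi(q)+\mu g^2/2$. Differentiating along any segment gives

$$dw=q\,dx+g\,d\lambda-\tfrac12g^2\,d\mu. \tag{12}$$

The marginal value $q$ is nonincreasing in $x$ and lies in $[0,1]$. So $w_\theta$ is a valuation in $\mathcal V$ up to an additive constant, which does not affect incentives. For $\mu=0$ it is linear with slope $\lambda$.

For every $s$ we have $|Y_s-Y|\le16\sigma=h$. Let $g_s=g_s(\theta)$ be the unique solution of $g_s=(Y_s-Y)(\lambda-\mu g_s)$. Then $|g_s|\le h$, and $q=\lambda-\mu g_s$ satisfies $|q-a|\le h/4$.

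At $x_1^*=Y_s(q)$ we have $g(\theta,x_1^*)=g_s$, and the marginal value of $w_\theta$ is $q$. Thus (8) applies. Writing $\rho=h+|x_1-Y(a)|$, we obtain

$$|g(\theta,x_1)|\le2\rho,\qquad |g(\theta,x_1)-g_s|\le C\sqrt\xi,\qquad \rho\le3h+C\sqrt\xi. \tag{13}$$

By (10), $g_s=\alpha\sigma$ on $G_\alpha$.

*Step 2: switching strategies.* Define a joint strategy $\tau_\alpha$ of the hidden users. They draw $s$ and play truthfully. On reaching a view $\omega\in\Omega$, they redraw $s$ from its posterior conditioned on $G_\alpha$, and continue truthfully with the new symbols.

Given shared coins and the broadcasts, each hidden user can compute the replies of the other two. So $\tau_\alpha$ is a mixture of ordinary strategy profiles, and $\varepsilon$-DSIC holds against it.

Let user 1 play truthfully for $w_\theta$ against $\tau_\alpha$, and write $\mathbb E_{\theta,\alpha}$ for expectation. From now on, $s$ denotes the final symbols and $\xi$ the loss relative to them. By (9), the joint law of $s$ and the run has density at most $2\cdot3^{10}$ with respect to truthful play. Hence

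$$\mathbb E_{\theta,\alpha}\,\xi\le C\varepsilon,\qquad \mathbb E_{\theta,\alpha}\,\rho^2\le Ch^2. \tag{14}$$

*Step 3: a cycle inequality.* Let $U(\theta)$ be the truthful expected utility of user 1 against $\tau_\alpha$. A user with valuation $w_{\theta'}$ may imitate $w_\theta$, so

$$U(\theta')\ge U(\theta)+\mathbb E_{\theta,\alpha}\big[w_{\theta'}(x_1)-w_\theta(x_1)\big]-\varepsilon. \tag{15}$$

Take a parallelogram in the parameter rectangle and divide each side into $R$ equal steps. Denote the points by $\theta_k$, with $k$ modulo $4R$, and put $u_k=\theta_{k+1}-\theta_k$. The two coordinates of $u_k$ are at most $h/R$ and $1/R$ in absolute value.

By (11)–(13), the quantity $u_k\cdot\nabla_\theta w_\theta(x_1)$ is at most $C\rho^2/R$ in absolute value, and it varies by at most $C\rho^2/R^2$ along a step. Also $h^2/R^2\le\varepsilon$. Summing (15) around the cycle therefore gives

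$$J:=\sum_k\mathbb E_{\theta_k,\alpha}\big[u_k\cdot\nabla_\theta w_{\theta_k}(x_1)\big]\le CR\varepsilon.$$

Summing in the opposite direction gives the same bound with $-u_{k-1}$ in place of $u_k$. That sum differs from $-J$ only at the four corners, by at most $Ch^2/R\le CR\varepsilon$. Hence $|J|\le CR\varepsilon$.

Replacing $g$ by $g_s$ changes each term by at most $C\,\mathbb E[\rho\sqrt\xi]/R\le C\varepsilon$, by (13), (14), and the Cauchy–Schwarz inequality. Thus

$$\Big|\sum_k\mathbb E_{\theta_k,\alpha}\big[u_k\cdot(g_s,-g_s^2/2)\big]\Big|\le CR\varepsilon.$$

Subtract the sum for $\alpha=0$ from the sum for $\alpha=\pm1$. Runs that do not reach $\Omega$ contribute equally to both. If $P(\theta)$ denotes the probability of reaching $\Omega$, we get

$$\Big|\sum_kP(\theta_k)\ u_k\cdot(\alpha\sigma,-\sigma^2/2)\Big|\le CR\varepsilon. \tag{16}$$

*Step 4: two parallelograms.* Consider the horizontal segments

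$$S_0=[a,a+\sigma]\times\{0\},\qquad S_1=S_0+(\Delta/2,\,1/16),\qquad S_2=S_0+(\Delta,0).$$

Apply (16) with $\alpha=1$ to the parallelogram with sides $S_0$ and $S_1$. Since $\Delta=\sigma/16$, its slanted sides contribute zero. So the averages of $P$ over the $R$ left endpoints of the steps of $S_0$ and of $S_1$ differ by at most $CR\varepsilon/\sigma^2+1/R\le C\eta$.

The same argument with $\alpha=-1$ compares $S_1$ and $S_2$. After averaging over $b'$, the averages on $S_0$ and $S_2$ are the two probabilities in the lemma. ∎

### C. Proof of Lemma 3

Let $V$ be the final view. By (5), a message of the center carries no information about $s$ given the preceding view, and each reply carries at most one bit. Hence $I(s;V)\le T$.

The distinct blocks split into five families of disjoint blocks. Since the symbols are independent, $\sum_B I(s_B;V)\le5T$.

By Pinsker's inequality, the posterior of a closed block has relative entropy at least $c$ from the uniform law. Truncate $V$ when $B$ first closes. Data processing gives $I(s_B;V)\ge c\Pr(B\text{ ever closes})$. So the number $K$ of blocks that ever close satisfies $\mathbb EK\le CT$.

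A block of user 5, together with a block of user 3 or 4, determines a station up to $C$ choices. At most $CK^2$ stations are therefore ever blocked. The random path visits a given station only if its first endpoint is in that station's row or its second endpoint is in that station's column. This has probability at most $Ch$. The probability in the lemma is thus at most

$$\mathbb E\min\{1,ChK^2\}\le C\sqrt h\ \mathbb EK\le CT\sqrt h.\qquad∎$$

### D. Proof of Theorem 1

Draw independent uniform stations $e_1,e_2,e_3$, and fix them for the moment. Let $\Pi_k$ be the path between the two stations other than $e_k$, and let $\Pi$ be the union of the three paths.

Let $F_k$ be the event that some station of $\Pi$ becomes blocked and that, at the first such moment, some station of $\Pi_k$ is blocked. Since $e_1\in\Pi$, Lemma 1 gives

$$\sum_{k=1}^3\Pr\nolimits_{e_1}(F_k)\ge1-C\eta^2. \tag{17}$$

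Fix $k$. Consider a view $\omega$ that ends with a message to a hidden user, and up to which no station of $\Pi$ has been blocked. Let $\kappa(\omega)$ be the conditional probability that the reply triggers $F_k$. Set $\kappa=0$ at all other views. By (5), $\kappa$ does not depend on users 1 and 2. Under $\Pr_e$, the expected sum of $\kappa$ along a run equals $\Pr_e(F_k)\le1$.

Let $\bar\kappa(\omega)=\kappa(\omega)$ if the sum of $\kappa$ over the proper prefixes of $\omega$ is at most $20$, and let $\bar\kappa(\omega)=0$ otherwise. Put $f(e)=\sum_\omega\bar\kappa(\omega)\Pr_e(\omega)$. The difference $\Pr_e(F_k)-f(e)$ is the probability that $F_k$ is triggered after the running sum has exceeded $20$. By Markov's inequality,

$$\Pr\nolimits_e(F_k)-1/20\le f(e)\le\Pr\nolimits_e(F_k).$$

The sum of $\bar\kappa$ along a run is at most $21$. For $0\le y<21$, let $\Omega_y$ be the set of views at which its running sum first exceeds $y$. No member of $\Omega_y$ is a prefix of another, and no station of $\Pi$ is blocked at any of them. Moreover,

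$$f(e)=\int_0^{21}\Pr\nolimits_e(\text{reach }\Omega_y)\,dy.$$

By Lemma 2, $f$ changes by at most $C\eta$ between neighboring stations of $\Pi$. Each path has at most $C/h$ steps. Consequently, for $k=2,3$,

$$\Pr\nolimits_{e_1}(F_k)\le\Pr\nolimits_{e_k}(F_k)+1/20+C\eta/h.$$

Insert this in (17) and average over the three stations. Since $\Pi_k$ is independent of $e_k$, Lemma 3 gives

$$\frac9{10}-C\eta^2-\frac{C\eta}{h}\le CT\sqrt h.$$

Choose $h=C_0\varepsilon^{1/4}$, so that $\eta/h=C_0^{-2}$. For a large absolute constant $C_0$ and small $\varepsilon$, the left side is at least $1/2$. Hence $T\ge c\,\varepsilon^{-1/8}$.

Finally, rounding as in (1) turns a protocol for $\mathcal V_M$ with errors $O(1/M)$ into one for $\mathcal V$ with errors $O(1/M)$ and the same cost. This gives the last assertion. ∎

### E. Proof of Lemma 4

Build the sketch outward from the midpoint, on each side. From the current entry, move to the farthest lattice point in $I$ that satisfies (6). If no further point satisfies it, move one step.

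Over any two consecutive moves, one of $|x-m|$ and $|q-p|$ either becomes positive or grows by a factor greater than $1+\gamma$. Both quantities are nondecreasing and take values in $\{0\}\cup[1/M,1]$. So there are $O(n/\gamma)$ moves.

For part 1, suppose first that the position of some entry lies weakly between the two positions. Then one point is weakly above and to the left of that entry, and the other is weakly below and to its right. The product is nonpositive.

Otherwise both points lie in the rectangle spanned by two consecutive entries. If the entries are one step apart, this rectangle has zero area. If not, (6) bounds its sides by $\gamma|\hat x-m|$ and $\gamma|\hat q-p|$. In either case its area, and hence the product, is at most $\gamma^2A$.

For part 2, the point $(m,p)$ lies between the two points in both coordinates. The two differences have opposite signs, with $|x-\hat x|\ge|\hat x-m|$ and $|q-\hat q|\ge|\hat q-p|$.

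For part 3, take consecutive entries between which $(\hat x,\hat q)$ lies. By the bound just proved, their rectangle has zero area. Both curves therefore contain the straight segment joining the entries. The two valuations agree at the entries and have the same slope along the segment if it is horizontal, so they agree at $\hat x$. ∎

### F. Proof of Lemma 5

The acceptance rule ensures that a consistent profile always exists. Each execution of step 6 halves an interval longer than $2^{-n}$, which gives the bound $Nn$. We prove the following invariant.

> For every profile consistent with the current records, and every equilibrium $(x,q)$ of it, the position of $(x_i,q_i)$ lies in $I_i$ for all $i$.

The invariant holds initially, and adding records preserves it. It remains to consider the halving in step 6.

Take any consistent profile $v$ and any equilibrium $(x,q)$ of it. The point $x$ maximizes $\nu(y)+q\cdot y$, and $\hat x$ maximizes $\nu(y)+\hat q\cdot y$. Adding the two resulting inequalities gives

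$$\sum_i(x_i-\hat x_i)(q_i-\hat q_i)\ge0. \tag{18}$$

By the invariant, both equilibria have their positions in the current intervals. So part 1 of Lemma 4 bounds the $i$th term by $\gamma^2A_i\le A_k/N$. If $I_i$ has length $2^{-n}$, its endpoints have already been recorded. Both points then lie on the same step, and the term is zero.

Since $A_k>0$, the position of $(\hat x_k,\hat q_k)$ is not the midpoint, and the half retained in step 6 is well defined. Suppose that the position of $(x_k,q_k)$ lies in the other closed half. By part 2 of Lemma 4, the left side of (18) is at most

$$-A_k+\frac{N-1}{N}A_k<0,$$

a contradiction. This proves the invariant.

At termination all $A_i$ are zero. For any consistent profile $v$, part 3 of Lemma 4 gives $(\hat x_i,\hat q_i)\in\Gamma(v_i)$ and $v_i(\hat x_i)=\hat v_i(\hat x_i)$. The same holds directly when $I_i$ is a single step. Thus $(\hat x,\hat q)$ is an equilibrium of $v$, and $\hat x$ solves (2). ∎

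### G. Proof of Lemma 6

When user $j$ is asked for a sketch on $I$, it has observed only $L$ and the sequence of halves leading to $I$. The acceptance rule uses only that user's records. So its strategy determines one recorded preliminary report, and one recorded sketch for each dyadic interval longer than $2^{-n}$. None of these depends on the other users.

We claim that for each dyadic interval $I$ of length at least $2^{-n}$, some valuation $v_I\in\mathcal V_M$ is consistent with the preliminary report and with the sketches on all intervals that contain $I$ or are contained in $I$.

For intervals of length $2^{-n}$, this follows from the acceptance rule. Let a longer interval $I$ have halves $I'$ and $I''$, and assume the claim for both. The valuations $v_{I'}$ and $v_{I''}$ share the record at the midpoint of $I$, including its value.

Follow the staircase of $v_{I'}$ up to that point, and the staircase of $v_{I''}$ after it. This defines $v_I\in\mathcal V_M$. Its records are those of $v_{I'}$ up to the midpoint and those of $v_{I''}$ from the midpoint on.

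The preliminary report and the sketches on intervals containing $I$ consist of records common to both valuations, so they are records of $v_I$. Sketches inside $I'$ involve only positions up to the midpoint, and sketches inside $I''$ only positions from the midpoint on. They too are records of $v_I$, which proves the claim. Take $\tilde v_j=v_{[0,1]}$. ∎

### H. Proof of Theorem 2

Fix $L$, a user $i$, and deterministic strategies of the others. Let $\tilde v_j$, $j\ne i$, be given by Lemma 6. The term $\hat H_i$ depends only on the others' preliminary reports, which user $i$ cannot influence. By Lemma 5, whatever user $i$ does, its utility at the resulting allocation $x\in\mathcal X$ is

$$v_i(x_i)+\nu(x)+\sum_{j\ne i}\tilde v_j(x_j)-\hat H_i.$$

If it plays truthfully, the profile $(v_i,\tilde v_{-i})$ is consistent with the records. By Lemma 5, the allocation then maximizes this expression over all of $\mathcal X$. Averaging over randomized strategies proves part 1. Part 2 is Lemma 5 applied to the true profile.

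For part 3, truthful play gives $t_i-t_i^{\rm VCG}=H_i-\hat H_i$. Consecutive records at level $\ell$ span a rectangle whose width and height sum to $2^{1-\ell}$. Linear interpolation underestimates the valuation by at most the area of this rectangle, which is at most $4^{-\ell}$. The interpolants increase with $\ell$ and are exact at $\ell=n$. Hence $H_i^\ell$ is nondecreasing in $\ell$, with

$$0\le H_i-H_i^\ell\le N4^{-\ell},\qquad H_i^n=H_i.$$

Taking expectations in (7) gives a telescoping sum, so $\mathbb E\hat H_i=H_i$. The correction in (7) is nonnegative and at most

$$\sum_{k\ge1}2^k\,N\,4^{-(\ell_0+k-1)}=4N4^{-\ell_0}.$$

So $|\hat H_i-H_i|\le\beta$ if $\ell_0<n$, and the difference is zero if $\ell_0=n$. This bound also holds when $L$ is fixed at $\ell_0$.

For part 4, each user sends at most $n$ sketches, each with $O(\sqrt N\,n)$ records of $O(n)$ bits. Its preliminary report has $2^L+1$ records, and $\mathbb E\,2^L\le(n+1)2^{\ell_0}=O(n\sqrt{N/\beta})$. Adding the two contributions gives the stated bound. ∎
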